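# Interval Observer Synthesis for Bounded-Jacobian Systems via Squared Widths: Coordinate-Free $\mathcal H_\infty$ Bounds and Dimension-Free Optimality in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a sequence of semidefinite programs (SDPs) for designing interval observers for continuous-time (CT) and discrete-time (DT) systems whose nonlinear dynamics and outputs have known Jacobian bounds. Every feasible point yields a correct and input-to-state stable (ISS) observer. Asymptotically, and for suitable values of two scalars in CT, the certified $\mathcal H_\infty$ gain is at most that of every positive linear comparison system derived from the same bounds in any constant linear coordinates, square or not. In two examples no such system is stable, yet the first SDP is feasible. In DT, the SDP values converge to the best gain that arbitrary causal estimators can guarantee uniformly when each scalar component may be a vector of any dimension. For scalar components alone, the corresponding optimum is NP-hard to compute. There, the DT design asymptotically matches every Luenberger observer with precomputed gains and widths that tolerates dynamics amplified by 2.79.

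## I. Introduction

Safety monitoring and robust control need state estimates with guaranteed error bounds. When only bounds on the noise are known, interval observers supply such estimates. Their quality is commonly measured by the gain from the noise widths to the interval widths.

Khajenejad and Yong [1, Theorem 2] gave an SDP for this purpose that covers nonlinear CT and DT systems; see also [2]. It minimizes the $\mathcal H_\infty$ norm of a positive linear system that bounds the widths. The condition is only sufficient, restricts the signs of the observer gain, and depends on the coordinates. Later work introduced further gains [3], [4] and more efficient programs [5]. The closest result is [4], where the coordinates are still chosen separately and optimality still refers to a comparison system. For linear plants, [6] obtains stable observers by non-square transformations and leaves the nonlinear case open, and [7] asks whether observers of higher order perform better.

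Other approaches use zonotopes [8], ellipsoids [9], [10], or moving horizons [11]. We borrow the quadratic bounds of [9], [10], output injection inside the nonlinearity [12], implicit equations certified by diagonal multipliers [13], and coupled Lyapunov inequalities [14]. Our converse adapts lossless S-procedures [15], dimension-free Gram matrix arguments [16], and the indistinguishability argument of optimal recovery [17]. Grothendieck's inequality was used to analyze static SDP relaxations in [18], [19].

In this paper, we propagate *squared* widths along chains of quadratic forms, all found by one SDP of polynomial size. There are no sign restrictions on gains, integer variables, or coordinates to select. Theorem 2 shows that long chains approach or beat every comparison system built from the given Jacobian bounds in constant linear coordinates. In DT, it also shows that they approach the optimum over *all* causal estimators, with an explicit polynomial bound on the chain length. This optimum concerns guarantees that are uniform in the dimension of the components. We do not claim it for each individual plant, or in CT.

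## II. Preliminaries

*Notation.* For a matrix $\zeta$, $\zeta_j$ is its $j$th row, $\langle\zeta\rangle$ is the vector of its Euclidean row norms, and $\|\zeta\|$ is its Frobenius norm. We write $\zeta\cdot\zeta'=\operatorname{tr}(\zeta^\top\zeta')$ and $\|\zeta\|_P^2=\zeta\cdot P\zeta$, even for indefinite $P$. The pair $(a,b)$ stacks $a$ above $b$, $\|\cdot\|_2$ is the spectral norm, and $\mathbf 1$ is the all-ones vector. Inequalities, $|\cdot|$, and squares and roots of vectors are entrywise. The matrix $M^\sharp$ is $|M|$ in DT; in CT it is $|M|$ with the diagonal of $M$ restored.

**Proposition 1 (Multipliers).** *Let $\mathcal S$ be a compact convex set and $\mathcal K$ a closed convex cone in Euclidean spaces, and let $\ell,\Phi$ be linear. Suppose $\ell(Z)>0$ whenever $Z\in\mathcal S$ and $\Phi(Z)\in\mathcal K$. Then $\ell-\mu\cdot\Phi>0$ on $\mathcal S$ for some $\mu$ that is nonnegative on $\mathcal K$.*

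*Proof.* Strictly separate $(\ell,\Phi)(\mathcal S)$ from the cone $(-\infty,0]\times\mathcal K$. This gives $\mu_0\ell-\mu\cdot\Phi>0$ on $\mathcal S$, with $\mu_0\ge0$ and $\mu$ nonnegative on $\mathcal K$. By compactness we may increase $\mu_0$ slightly and then divide by it. ∎

**Proposition 2 (Grothendieck's Inequality [20]).** *There is a constant $K_G<1.79$ such that, for all real matrices $\Gamma,H$ with $\langle H\rangle\le\mathbf 1$ and all vectors $v\ge0$,*
$$v^\top\langle\Gamma H\rangle\le K_G\max_{|\sigma|\le\mathbf 1}v^\top|\Gamma\sigma| .$$

## III. Problem Formulation

***System Assumptions.*** The plant is
$$x_t^+=f_t(z_t),\qquad y_t=h_t(z_t),\qquad z_t=(x_t,w_t),\tag{1}$$
where $x_t^+$ is $\dot x_t$ in CT and $x_{t+1}$ in DT. The signal $w_t$ stacks the process and measurement noise, and known inputs are absorbed into the dependence on $t$.

We take $x_t\in\mathbb R^{n\times d}$, $w_t\in\mathbb R^{m\times d}$ and $y_t\in\mathbb R^{l\times d}$. The setting of [1] has *block size* $d=1$. For $d>1$, each scalar component becomes a row vector. The design will not depend on $d$.

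**Assumption 1.** The maps $(f_t,h_t)(z)=Jz+\phi_t(z)$ are known, and for a known matrix $R\ge0$,
$$\langle\phi_t(z)-\phi_t(z')\rangle\le R\langle z-z'\rangle\quad\text{for all }z,z'.\tag{2}$$

**Assumption 2.** The output is known, as are centers and widths with $\langle x_0-x^c\rangle\le\varepsilon^{\rm in}/2$ and $\langle w_t-w_t^c\rangle\le\Delta_t/2$. In CT, all signals and the maps $t\mapsto\phi_t(z)$ are measurable and locally bounded.

Superscripts $f,h$ denote the state and output rows, and $J^h=[C\ \ D]$. For $d=1$, Jacobian bounds $[\underline J,\overline J]$ on a convex domain give (2) there, with $J=(\overline J+\underline J)/2$ and $R=(\overline J-\underline J)/2$. The formula $\inf_{z'}\{\phi_{t,i}(z')+R_i|z-z'|\}$, with $z'$ in the domain, extends each component to the whole space and preserves (2).

**Definition 1 (Framer, ISS, Performance).** A *framer* is any causal rule returning $\hat x_t,\varepsilon_t$ with $\langle x_t-\hat x_t\rangle\le\varepsilon_t/2$ along all trajectories. It is *ISS* if $\|\varepsilon_t\|\le\beta(\|\varepsilon^{\rm in}\|,t)+\rho(\sup_s\|\Delta_s\|)$ for some $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K_\infty$. It has *performance* $(\gamma,c)$ if, for all data and all $\bar t$,
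$$\sum_{t=0}^{\bar t}\|\varepsilon_t\|^2\le\gamma^2\sum_{t=0}^{\bar t}\|\Delta_t\|^2+c\|\varepsilon^{\rm in}\|^2,\tag{3}$$
with integrals in place of sums in CT.

**Definition 2 (Hidden Increment).** For $\xi=(e,\omega,p^f)$ with $n+m+n$ rows and any number of columns, put
$$\zeta=(e,\omega),\qquad e^+=J^f\zeta+p^f,\qquad p=(p^f,-J^h\zeta).$$
We call $\xi$ *hidden* if $\langle p\rangle\le R\langle\zeta\rangle$.

Two points with the same output differ by a hidden increment.

**Definition 3 (Comparison Bound).** Let $\Theta$ have $n$ columns and any number of rows, and let $\mathcal B,\mathcal C,\mathcal D\ge0$. Let $\mathcal A$ be nonnegative and Schur in DT, or Metzler and Hurwitz in CT. These form a *comparison bound* if every hidden $\xi$ satisfies, with $u=\Theta e$ and $u^+=\Theta e^+$,
$$\langle e\rangle\le\mathcal C\langle u\rangle+\mathcal D\langle\omega\rangle,\qquad
\begin{cases}\langle u^+\rangle\le\mathcal A\langle u\rangle+\mathcal B\langle\omega\rangle&\text{(DT)},\\ u_j\cdot u_j^+\le\|u_j\|\,(\mathcal A\langle u\rangle+\mathcal B\langle\omega\rangle)_j\ \ \forall j&\text{(CT)}.\end{cases}\tag{4}$$
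Its static gain is $G=\mathcal D+\mathcal C(I-\mathcal A)^{-1}\mathcal B$ in DT and $G=\mathcal D-\mathcal C\mathcal A^{-1}\mathcal B$ in CT.

The earlier designs produce such bounds. They split off a linear part $Hz$ and bound the remaining Jacobian in modulus by $F=[F_x\ F_w]\ge R+|J-H|$. Thus $\tilde p=p+(J-H)\zeta$ satisfies $\langle\tilde p\rangle\le F\langle\zeta\rangle$. Adding multiples of the output equation gives identities
$$u^+=Mu+M_1\omega+M_2\tilde p,\qquad e=Eu+E_1\omega .$$
The triangle inequality then gives (4) with
$$\mathcal A=M^\sharp+|M_2|F_x|E|,\quad \mathcal B=|M_1|+|M_2|(F_x|E_1|+F_w),\quad\mathcal C=|E|,\quad\mathcal D=|E_1|.$$

In [1], $\Theta=E=I$, $E_1=0$, $M_2=[I\ \ {-L}]$ and $F=2R$, and the matrices are then enlarged further. For affine outputs, the three-gain design [4] has $\Theta=I-L'C$, $E=I$ and $E_1=-L'D$, where $L'$ is its additional gain. Coordinate changes and the liftings of [6] are other choices of $\Theta$. In each case the $\mathcal H_\infty$ norm of the comparison system is at least $\|G\|_2$. Designs that use information beyond $(J,R)$, such as the extra Jacobian bounds that [4] uses for nonlinear outputs, are not covered.

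**Problem 1.** Given $(J,R)$, design an ISS framer whose level $\gamma$ in (3) is as small as possible.

## IV. Proposed Interval Observer

### A. Interval Observer Design

Let $V$ be a quadratic form in $\xi$, summed over columns. We write $V\lhd(P,\Lambda)$ if there are diagonal matrices $T\succ0$ and $S\succeq R^\top TR$ such that
$$V(\xi)+\|\zeta\|_S^2<\|e\|_P^2+\|\omega\|_\Lambda^2+\|p\|_T^2\quad\text{for all }\xi\ne0.\tag{5}$$
This is a linear matrix inequality (LMI) of order $2n+m$. By (2),
$$\|\phi_t(z)-\phi_t(z')\|_T^2\le\|z-z'\|_S^2.\tag{6}$$

Fix $N\ge1$, and in CT also $\tau>0$ and $\alpha\in(0,1)$. Put $V_P=\|e^+\|_P^2$ in DT and $V_P=\|e\|_P^2+2\tau\,e\cdot Pe^+$ in CT. A *chain* for $Q\succeq0$ consists of symmetric $P_0,\dots,P_N$ and diagonal $\Lambda_0,\dots,\Lambda_N\succ0$ with
$$V_{P_k}\lhd(P_{k-1},\Lambda_{k-1})\quad(1\le k\le N),\qquad\|e\|_Q^2\lhd(P_N,\Lambda_N).\tag{7}$$
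The multipliers accompanying $(P_k,\Lambda_k)$ are denoted $T_k,S_k$.

For $i=1,\dots,n$, take a chain, marked by a superscript $i$, with $\|e\|^2_{Q_i}=\|e_i\|^2$. The program $\mathrm{SDP}_N$ minimizes $\gamma^2$ subject to (7) and the following constraints.

- In DT, there are a variable $b>0$ and one more chain, for $Q_0=2bI$, and
$$P_0^i=bI\ \ (0\le i\le n),\qquad\sum_{k=0}^N\Big(n\Lambda_k^0+\sum_{i=1}^n\Lambda_k^i\Big)\preceq\gamma^2I.\tag{8}$$
- In CT,
$$P_k^i\succ0,\qquad P_0^i=\alpha P_1^i,\qquad\sum_{i=1}^n\Big(\frac{\Lambda_0^i}{1-\alpha}+\sum_{k=1}^N\Lambda_k^i\Big)\preceq\gamma^2I.\tag{9}$$

The program has $O(nN)$ LMIs. Let $\gamma_N$ be the infimum of the feasible $\gamma\ge0$, with $\gamma_N=\infty$ if there is none. In DT, the matrices $P_k$ may be indefinite.

*Smoother.* Fix a chain, an index $0\le j\le N$, a prior $a$, and a weight $W\succ0$ with $W\succeq P_j$. At time $t$, stage $k\in\{j,\dots,N\}$ uses the data and maps of time $t-N+k$.

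A tuple $\theta=(x_j,(w_k,\pi_k)_{k=j}^N)$ generates states by $x_{k+1}=J^fz_k+\pi_k^f$. Let $\mathcal Y$ be the affine set of tuples with $J^hz_k+\pi_k^h=y_k$ at every stage, and use the norm
$$\|\theta\|_*^2=\|x_j\|_W^2+\sum_{k=j}^N\big(\|w_k\|_{\Lambda_k}^2+\|\pi_k\|_{T_k}^2\big).$$
Given a guess $\hat\pi$, let $\theta'$ be the orthogonal projection of $(a,(w_k^c,\hat\pi_k)_k)$ onto $\mathcal Y$, and update $\hat\pi_k\leftarrow\phi_k(z_k')$. The smoother returns $x_N'$ at the fixed point of this update. Each iteration needs only a precomputed linear map and evaluations of $\phi$.

*DT observer.* Choose $\bar b$ with $\bar bI\succeq P_k^i$ for all $i,k$. For $t<0$, put $r_t=\bar b\|\varepsilon^{\rm in}\|^2/4$ and $\Delta_t=0$. At time $t$, run the smoother of every chain with
$$(j,a,W)=(N-t,x^c,\bar bI)\ \text{ if }t<N,\qquad(j,a,W)=(0,a_{t-N},bI)\ \text{ if }t\ge N.$$
Let $a_t$ be the output of chain $0$, and let $\hat x_{t,i}$ be row $i$ of the output of chain $i$. Set
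$$\sigma_t^i=\sum_{k=0}^N\|\Delta_{t-N+k}/2\|^2_{\Lambda_k^i},\qquad r_t=\frac{r_{t-N}+\sigma_t^0}{2},\qquad\varepsilon_{t,i}=2\sqrt{r_{t-N}+\sigma_t^i}.\tag{10}$$

*CT observer.* We suppress $t$ and the chain index $i$. Each chain has states $a_k,r_k$ for $1\le k\le N$, initialized at $x^c$ and $\|P_k\|_2\|\varepsilon^{\rm in}\|^2/4$. With $a_0=a_1$ and $r_0=\alpha r_1$,
$$\begin{aligned}
\Lambda_{k-1}(\hat w_k-w^c)&=D^\top T^h_{k-1}\nu_k,\qquad\nu_k=y-h(a_k,\hat w_k),\\
\dot a_k&=f(a_k,\hat w_k)+(\tau P_k)^{-1}\big[C^\top T^h_{k-1}\nu_k+P_{k-1}(a_{k-1}-a_k)\big],\\
\tau\dot r_k&=-r_k+r_{k-1}+\|\Delta/2\|^2_{\Lambda_{k-1}}.
\end{aligned}\tag{11}$$
The center $\hat x_i$ is row $i$ of the smoother output for $(j,a,W)=(N,a_N,P_N)$, which uses only the current measurement. The width is $\varepsilon_i=2(r_N+\|\Delta/2\|^2_{\Lambda_N})^{1/2}$.

### B. Observer Correctness (Framer Property)

We first bound the error of the smoother.

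**Lemma 1 (Smoother).** *The update is a contraction, and at its fixed point*
$$\|x_t-x_N'\|_Q^2\le\|x_{t-N+j}-a\|_W^2+\sum_{k=j}^N\|\Delta_{t-N+k}/2\|_{\Lambda_k}^2.\tag{12}$$

*Proof.* The difference $\tilde\theta$ of two points of $\mathcal Y$ defines increments $\xi_j,\dots,\xi_N$ with $e_{k+1}=e_k^+$, where $p_k$ is the difference of the $\pi_k$. Sum the corresponding inequalities (5). The terms in $P_k$ telescope, so by strictness there is $\vartheta<1$ with
$$\|e_N\|_Q^2+\sum_k\|\zeta_k\|_{S_k}^2\le\vartheta^2\|\tilde\theta\|_*^2.\tag{13}$$
Projection is nonexpansive. Hence (6) and (13) make the update a $\vartheta$-contraction in the norm weighted by the $T_k$.

The true tuple $\theta$, with $\pi_k=\phi_k(z_k)$, lies in $\mathcal Y$. Let $B$ be the right side of (12). At the fixed point, nonexpansiveness and (6) give
$$\|\theta-\theta'\|_*^2\le B+\sum_k\|\phi_k(z_k)-\phi_k(z_k')\|_{T_k}^2\le B+\sum_k\|z_k-z'_k\|_{S_k}^2.$$
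Substituting this into (13) proves (12). ∎

**Theorem 1 (Correct Interval Framer).** *Under Assumptions 1 and 2, every feasible point of $\mathrm{SDP}_N$ defines a well-posed framer, in CT and in DT.*

*Proof.* In DT, induction and Lemma 1 for chain $0$ give $b\|x_t-a_t\|^2\le r_t$ for $t\ge0$. Lemma 1 for chain $i$ then gives $\|x_{t,i}-\hat x_{t,i}\|\le\varepsilon_{t,i}/2$.

In CT, fix $k$ and drop the index $k-1$ from $P,\Lambda,T,S$. We use the inequality
$$-2v\cdot M(v-v')\le\|v'\|_M^2-\|v\|_M^2\qquad(M\succeq0).\tag{14}$$

The first equation of (11) inverts the Lipschitz map $\hat w\mapsto\Lambda\hat w+D^\top T^hh(a_k,\hat w)$. Let $\omega$ be an increment of $\hat w$, and $\pi$ the resulting increment of $\phi$. By (14), (6), and (5) at $e=0$, $p^f=0$,
$$\|\omega\|_\Lambda^2+D\omega\cdot T^h(D\omega+\pi^h)\ge\|\omega\|_\Lambda^2+\tfrac12\big(\|D\omega\|^2_{T^h}-\|\pi^h\|_{T^h}^2\big)\ge\tfrac12\|\omega\|_\Lambda^2.$$
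The map is therefore strongly monotone and has a Lipschitz inverse. So (11) is a globally Lipschitz differential equation.

Now put $e=x-a_k$, $e'=x-a_{k-1}$, $\omega=w-\hat w_k$, $\omega'=w-w^c$ and $\pi=\phi(z)-\phi(a_k,\hat w_k)$. For $v_k=\|x-a_k\|_{P_k}^2$, (11) gives
$$\tau\dot v_k+v_k=V_{P_k}(e,\omega,\pi^f)-2J^h\zeta\cdot T^h(J^h\zeta+\pi^h)-2\omega\cdot\Lambda(\omega-\omega')-2e\cdot P(e-e').$$
Apply (14) to the last three terms, and then (5) and (6):
$$\tau\dot v_k+v_k\le v_{k-1}+\|\omega'\|_\Lambda^2+\|\pi\|_T^2-\|\zeta\|_S^2\le v_{k-1}+\|\Delta/2\|_\Lambda^2.$$
Since $v_0=\alpha v_1$, scalar comparison gives $v_k\le r_k$ successively for $k=1,\dots,N$. Lemma 1 with $j=N$ completes the proof. ∎

### C. ISS and $\mathcal H_\infty$-Optimal Observer Design

Two lemmas convert bounds on hidden increments into feasible points.

**Lemma 2 (Lossless Multipliers).** *If $V(\xi)<\|e\|_P^2+\|\omega\|_\Lambda^2$ for all nonzero hidden $\xi$, then $V\lhd(P,\Lambda)$.*

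*Proof.* Both $\ell=\|e\|_P^2+\|\omega\|_\Lambda^2-V$ and $\Phi=(\langle\zeta\rangle^2,\langle p\rangle^2)$ are linear in $Z=\xi\xi^\top$. The increment is hidden exactly when $\Phi$ lies in
$$\mathcal K=\{(v,v'):v\ge0,\ v'\le(R\sqrt v)^2\}.$$
This is a closed convex cone, because each entry of $(R\sqrt v)^2$ is a nonnegative combination of the concave functions $\sqrt{v_jv_k}$.

Apply Proposition 1 on $\{Z\succeq0:\operatorname{tr}Z=1\}$, and write $\mu=(\operatorname{diag}S,-\operatorname{diag}T)$. This gives (5). Nonnegativity of $\mu$ on $\mathcal K$ gives $T\succeq0$ and $v^\top R^\top TRv\le v^\top Sv$ for $v\ge0$. The latter extends to all $v$ because $|Rv|\le R|v|$. Finally, add $\epsilon I$ to $T$ and $\epsilon\|R\|_2^2I$ to $S$, with $\epsilon>0$ small. ∎

In DT, a *hidden trajectory* is a sequence of hidden increments with $e_{k+1}=e_k^+$. For $\delta\in\mathbb R^m_{\ge0}$ and $s\ge0$, define
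$$\Psi_t(\delta,s)=\sum_{i=1}^n\sup\|e_{t,i}\|^2.$$
Each supremum is over hidden trajectories $\xi_0,\dots,\xi_t$ with $\|e_0\|^2\le s$ and $\langle\omega_k\rangle^2\le\delta$ for all $k$.

**Lemma 3 (DT Duality).**

*(a) If $g\ge0$, $0\le\eta<1/2$ and $\Psi_N(\delta,s)\le g\,\mathbf 1^\top\delta+\eta s$ for all $\delta,s$, then $\gamma_N^2\le(1+2n\eta)g$.*

*(b) Suppose that $c\ge1$ and, for all $\bar t,\delta,s$,*
$$\sum_{t=0}^{\bar t}\Psi_t(\delta,s)\le\gamma^2(\bar t+1)\mathbf 1^\top\delta+cns.\tag{15}$$
*Then*
$$\gamma_N\le\Big(1+\frac{2c^2n^3}{N}\Big)\gamma\qquad\text{for all }N\ge2c^2n^2.\tag{16}$$

*Proof.* (a) Fix $b>\eta$ and $\gamma^2>(1+2nb)g$. By the preceding proof, the Gram matrices of hidden increments form a closed convex cone $\mathcal Z$. Let $\mathcal S$ consist of all $\delta\ge0$ and $Z_k^i\in\mathcal Z$, for $0\le i\le n$ and $0\le k\le N$, with $\mathbf 1^\top\delta+\sum\operatorname{tr}Z_k^i=1$.

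The quantities $X=ee^\top$, $Y=e^+(e^+)^\top$ and $\Omega=\langle\omega\rangle^2$ are linear in $Z$. With weights $n_0=n$ and $n_i=1$ for $i\ge1$, put
$$\ell=\gamma^2\mathbf 1^\top\delta+\sum_{i=0}^nn_i\big(b\operatorname{tr}X_0^i-\operatorname{tr}Q_iX_N^i\big).$$
We claim that $\ell>0$ on $\mathcal S$ under the constraints $X_k^i=Y_{k-1}^i$ and $\Omega_k^i\le\delta$.

Factor each $Z_k^i$ with $2n+m$ columns. Two factors of equal size with the same Gram matrix differ by an orthogonal matrix on the right. Rotating successively therefore turns each sequence $(Z_k^i)_k$ into a hidden trajectory. Apply the hypothesis once to the trajectories $i\ge1$, with $s=\sum_{i\ge1}\operatorname{tr}X_0^i$, and once to trajectory $0$. This yields
$$\ell\ge\big(\gamma^2-(1+2nb)g\big)\mathbf 1^\top\delta+(b-\eta)\sum_{i\ge1}\operatorname{tr}X_0^i+nb(1-2\eta)\operatorname{tr}X_0^0.$$
The right side vanishes only if $\delta=0$ and all initial states vanish. In that case all increments vanish, contrary to the normalization. This proves the claim.

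Proposition 1 now gives symmetric $P_k^i$ and vectors $\lambda_k^i\ge0$ such that, on all of $\mathcal S$,
$$\ell-\sum_in_i\Big[\sum_{k=1}^N\operatorname{tr}P_k^i(Y_{k-1}^i-X_k^i)+\sum_{k=0}^N\lambda_k^i\cdot(\delta-\Omega_k^i)\Big]>0.$$
Set $P_0^i=bI$ and $\Lambda_k^i=\operatorname{diag}\lambda_k^i$. Points where only $\delta$ is nonzero give the inequality in (8) strictly. Points where only one $Z_k^i$ is nonzero give (7), by Lemma 2. Increase each $\Lambda_k^i$ slightly to make it positive definite. Thus $\gamma$ is feasible, and letting $b\downarrow\eta$ proves (a).

(b) Put $K=cn$, $A=\gamma^2\mathbf 1^\top\delta$ and $M=\max\{s,\max_{t\le N}\Psi_t(\delta,s)\}$. By (15), $M$ is finite. Up to time $N$, every state of an admissible trajectory has squared norm at most $M$. Taking tails of trajectories gives $\Psi_t(\delta,s)\le\Psi_k(\delta,M)$ for $k\le t\le N$. Averaging over $k$ and using (15),
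$$\Psi_t(\delta,s)\le A+\frac{KM}{t+1}.\tag{17}$$
If $t+1\ge2K$, this is at most $A+M/2$. Otherwise, (15) gives $\Psi_t(\delta,s)\le2KA+Ks$ directly. Since $K\ge1$, it follows that $M\le2KA+Ks$.

With $\eta=K^2/(N+1)<1/2$, (17) now gives $\Psi_N(\delta,s)\le(1+2\eta)A+\eta s$. By (a), $\gamma_N^2\le(1+2n\eta)(1+2\eta)\gamma^2$, which implies (16). ∎

We can now state the main result.

**Theorem 2 (ISS and $\mathcal H_\infty$ Observer Design).** *Fix $(J,R)$ and let Assumptions 1 and 2 hold.*

*(i) (CT and DT.) The framer of any feasible point of $\mathrm{SDP}_N$ is ISS and has performance $(\gamma,c)$, with $c$ independent of the plant and of $d$.*

*(ii) (CT and DT.) Every comparison bound satisfies $\limsup_{N\to\infty}\gamma_N\le\|G\|_2$. In CT, this holds whenever $I+\tau\mathcal A\ge0$ and $\alpha$ is sufficiently close to $1$.*

*(iii) (DT, all block sizes.) Call $(\gamma,c)$, with $c\ge1$, attainable if every plant satisfying Assumption 1, of every block size, has some framer with that performance. The framer may depend on the plant and have unlimited memory. Then (16) holds for every attainable pair, and*
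$$\lim_{N\to\infty}\gamma_N=\inf\{\gamma:(\gamma,c)\text{ is attainable for some }c\}\in[0,\infty].$$

*(iv) (DT, $d=1$.) Let $\kappa=2.79$, and consider the scalar plants satisfying Assumption 1 with $J^f,R^f$ replaced by $\kappa J^f,\kappa R^f$. Suppose that*
$$\hat x_{t+1}=f_t(\hat x_t,w_t^c)+L_t\big(y_t-h_t(\hat x_t,w_t^c)\big),\qquad\hat x_0=x^c,$$
*with widths $\varepsilon_t$, frames all of them with performance $(\gamma,c)$, $c\ge1$. Suppose also that $L_t,\varepsilon_t$ depend only on $t$, $(J,R)$ and the given widths. Then (16) holds for the program with the original $(J,R)$.*

*Proof.* **(i)** In (10) and (11), $\varepsilon^2$ is the output of an exponentially stable linear system with input $\Delta^2$. Taking square roots gives ISS.

In DT, summing (10) over $0\le t\le\bar t$ gives $\sum r_t\le Nr_{-1}+\sum\sigma_t^0$. Hence $\sum r_{t-N}\le2Nr_{-1}+\sum\sigma_t^0$, and (8) gives (3) with $c=2nN\bar b$.

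In CT, integrating (11) gives
$$\int r_k\le\tau r_k(0)+\int r_{k-1}+\int\|\Delta/2\|_{\Lambda_{k-1}}^2.$$
Use $r_0=\alpha r_1$ for $k=1$, substitute successively, and apply (9) to obtain (3).

**(ii), DT.** Put $\chi=\|\mathcal C\mathcal A^N|\Theta|\mathbf 1\|$. Iterating (4) gives $\langle e_N\rangle\le G\sqrt\delta+\mathcal C\mathcal A^N|\Theta|\mathbf 1\sqrt s$. Therefore
$$\Psi_N(\delta,s)\le(1+\chi)\big(\|G\|_2^2\,\mathbf 1^\top\delta+\chi s\big).$$
Since $\chi\to0$ as $N\to\infty$, Lemma 3(a) gives the claim.

**(ii), CT.** By continuity, we may enlarge $\mathcal B,\mathcal C,\mathcal D$ slightly so that all their entries are positive. Let $\bar\omega>0$ be a Perron vector of $G^\top G$, and put $\bar u=-\mathcal A^{-1}\mathcal B\bar\omega>0$ and $\bar e=G\bar\omega$. For hidden $\xi$, define $\mu_j=\|u_j\|^2/\bar u_j$ and $o_j=\|\omega_j\|^2/\bar\omega_j$.

In (4), apply $2vv'\le v^2+v'^2$ to products of the ratios $\|u_j\|/\bar u_j$ and $\|\omega_j\|/\bar\omega_j$. This is an equality for the diagonal term, and all other coefficients are nonnegative. Since $\mathcal A\bar u+\mathcal B\bar\omega=0$, we get
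$$2u_j\cdot u_j^+/\bar u_j\le(\mathcal A\mu+\mathcal Bo)_j.$$
Put $\Pi=I+\tau\mathcal A$, and for a row vector $q\ge0$ put $P[q]=\Theta^\top\operatorname{diag}(q_j/\bar u_j)\Theta$. Then
$$\|e\|^2_{P[q]}=q\mu,\qquad V_{P[q]}\le q\Pi\mu+\tau q\mathcal Bo,\qquad\|e_i\|^2\le\bar e_i(\mathcal C\mu+\mathcal Do)_i,\tag{18}$$
where the last inequality is Cauchy–Schwarz.

The row $\bar q=-\mathbf 1^\top\mathcal A^{-1}$ is positive, and $\bar q\Pi=\bar q-\tau\mathbf 1^\top<\alpha\bar q$ for $\alpha$ close to $1$. For large $\lambda$, (18) gives
$$\alpha\|e\|^2_{P[\bar q]}+\lambda\|\omega\|^2-V_{P[\bar q]}\ge(\alpha\bar q-\bar q\Pi)\mu+\|\omega\|^2.$$
On hidden increments, the right side dominates a positive multiple of $\|\xi\|^2$, by (4) and $\langle p\rangle\le R\langle\zeta\rangle$. Hence, for small $\epsilon>0$, the matrix $P_*=P[\bar q]+\epsilon I\succ0$ satisfies
$$V_{P_*}<\alpha\|e\|_{P_*}^2+\lambda\|\omega\|^2\quad\text{for all nonzero hidden }\xi.\tag{19}$$

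For chain $i$, put $q_k=\bar e_i\mathcal C_i\Pi^{N-k}$, and choose a positive $\epsilon_N=O(\alpha^N)$ with $q_1\le\epsilon_N\bar q$. For $2\le k\le N$, set
$$P_1=2\epsilon_NP_*,\qquad P_k=P[q_k]+\epsilon_NP_*,\qquad\Lambda_0=2\epsilon_N\lambda I,$$
$$\Lambda_{k-1}=\operatorname{diag}\big(\tau(q_k\mathcal B)_j/\bar\omega_j\big)+\epsilon_N\lambda I,\qquad\Lambda_N=\operatorname{diag}\big(\bar e_i\mathcal D_{ij}/\bar\omega_j\big)+\epsilon_N\lambda I.$$
Since $P_1\succeq P[q_1]+\epsilon_NP_*$, the bounds (18), (19) and Lemma 2 give (7) with $P_0=\alpha P_1$.

Finally, $\tau\sum_{k\ge0}\Pi^k=-\mathcal A^{-1}$ and $\bar e^\top G=\|G\|_2^2\,\bar\omega^\top$. So the sum in (9) is at most $(\|G\|_2^2+O(N\alpha^N))I$.

**(iii)** We prove (15) by placing many hidden trajectories in one plant. Any hidden increment satisfies $p_i=\sum_j\zeta_jU_{ij}$, where
$$U_{ij}=\frac{R_{ij}\,\zeta_j^\top p_i}{\|\zeta_j\|\,(R\langle\zeta\rangle)_i},\qquad\|U_{ij}\|_2\le R_{ij},$$
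and $U_{ij}=0$ if the denominator vanishes. Thus every hidden trajectory is a zero-output trajectory of a time-varying linear plant satisfying (2).

For each $i\le n$ and $t\le\bar t$, choose a trajectory admissible in the $i$th term of $\Psi_t(\delta,s)$. Give each its own group of columns, and take direct sums of the corresponding matrices $U$, using zero after a trajectory ends. Direct sums preserve the norm bounds, so this is a single plant satisfying (2).

Run its framer with zero centers, $\varepsilon^{\rm in}=2\sqrt s\,\mathbf 1$, $\Delta_t=2\sqrt\delta$ and $y\equiv0$. Trajectory $(i,t)$, padded with zero columns, is consistent with these data up to time $t$, and so is its negative. Causality and correctness force $\varepsilon_{t,i}\ge2\|e_{t,i}\|$. Substituting into (3) and taking suprema gives (15), and Lemma 3(b) gives (16).

Conversely, (i) shows that every feasible $\gamma$ is attainable for some $c$. The formula for the limit follows.

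**(iv)** Use the same centers and widths, and put $B_t=[I\ \ {-L_t/\kappa}]$. For the linear plants in the amplified class, the observer error obeys $e_{t+1}=\kappa B_t(J+U_t)\zeta_t$ with arbitrary $|U_t|\le R$. Let $\mathcal E_t$ be the closed convex hull of all these errors at time $t$. It is symmetric and lies in $[-\varepsilon_t/2,\varepsilon_t/2]$. Maximizing over $U_t$ and the sign of $\zeta$ shows that the support function $\mathfrak h$ of $\mathcal E_{t+1}$ satisfies
$$\mathfrak h(v)\ge\kappa\big(|v^\top B_tJ\zeta|+|B_t^\top v|^\top R|\zeta|\big)\quad\text{for all }\zeta\in\mathcal E_t\times[-\sqrt\delta,\sqrt\delta].\tag{20}$$

We claim that every admissible hidden trajectory for the original $(J,R)$ has a factorization $e_t=\Gamma H$ with $\langle H\rangle\le\mathbf 1$ and $\{\Gamma\sigma:|\sigma|\le\mathbf 1\}\subseteq\mathcal E_t$. For $t=0$, take $\Gamma=\sqrt s\,I$.

Given the claim at time $t$, write $\zeta_t=\Gamma'H'$ with $\Gamma'=\operatorname{diag}(\Gamma,\operatorname{diag}\sqrt\delta)$ and $\langle H'\rangle\le\mathbf 1$. The increment is hidden, so $e_{t+1}=B_t(J\zeta_t+p_t)$ with $\langle p_t\rangle\le R\langle\zeta_t\rangle$. Thus $e_{t+1}=\Gamma''H''$ with $\langle H''\rangle\le\mathbf 1$ and
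$$\Gamma''=\big[\,B_tJ\Gamma'\quad B_t\operatorname{diag}(R\langle\zeta_t\rangle)\,\big].$$
By Proposition 2 and (20), every $v$ satisfies
$$\|v^\top\Gamma''\|_1\le\max_{|\sigma|\le\mathbf 1}|v^\top B_tJ\Gamma'\sigma|+K_G\max_{|\sigma|\le\mathbf 1}|B_t^\top v|^\top R|\Gamma'\sigma|\le\frac{1+K_G}{\kappa}\mathfrak h(v)\le\mathfrak h(v).$$
This proves the claim at time $t+1$.

Consequently $\|e_{t,i}\|\le\|\Gamma_i\|_1\le\varepsilon_{t,i}/2$. Then (3) gives (15), and Lemma 3(b) applies. ∎

*Remark (The scalar optimum is NP-hard).* Restricting (iii) to $d=1$ changes the complexity of the problem. We adapt the MAX-CUT reduction of [18]. Let $M$ be the signed edge–vertex incidence matrix of a graph, so that $\mu=\max_{|\sigma|\le\mathbf 1}\|M\sigma\|_1$ is twice its maximum cut. Take $h=0$, a scalar noise $w$, and three groups of states, of total dimension $n$:
$$x_{(1)}^+=\phi(w),\qquad x_{(2)}^+=Mx_{(1)},\qquad x_{(3)}^+=\psi(x_{(2)})\in\mathbb R.$$
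Bound the derivatives of $\phi$ by $1/(2n)$ and those of $\psi$ by $2n$ in modulus.

A linear plant with the maximizing signs forces $\gamma\ge\mu$. Centering the intervals on the nominal trajectory achieves $\gamma^2\le\mu^2+1$, with $c$ polynomial in $n$. Computing the scalar optimum to the accuracy (16), in time polynomial in $n$ and $N$, would therefore solve MAX-CUT.

## V. Illustrative Examples

In both examples $\mathrm{SDP}_1$ is feasible and no comparison bound exists. The outputs are affine, so the designs of [1] and [4] fail for all gains and all constant linear coordinates.

### A. CT System Example

Consider
$$\dot x_1=-x_1+5x_2+x_3,\quad\dot x_2=-5x_1-x_2+1.8\sin x_1+w_1,\quad\dot x_3=x_3+w_2,\quad y=x_3+w_3.$$
Hidden increments have $e_3=-\omega_3$ and $2e_2\cdot p_2\le1.8(\|e_1\|^2+\|e_2\|^2)$. For large $\lambda$, the nonzero ones therefore satisfy $2e\cdot e^+<-0.1\|e\|^2+\lambda\|\omega\|^2$. By Lemma 2, $\mathrm{SDP}_1$ is feasible with $\tau=1$, $\alpha=0.9$, $P_1=2I$, $\Lambda_0=2\lambda I$ and $\Lambda_1=I$.

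Suppose a comparison bound exists. Apply (4) along $e(t)=\exp(-t)(\sin5t,\cos5t,0)$, with $\omega=0$ and $p_2=\pm1.8|e_1|$. For almost all $t$,
$$\tfrac{d}{dt}|u|+1.8\,|e_1|\,|u(0)|\le\mathcal A|u|.$$
For rows of $u$ that vanish identically, this holds because $\mathcal A$ is Metzler. Moreover,
$$1.8\int_0^\infty|e_1|\,dt=\frac{9}{26}\coth\frac{\pi}{10}>\frac{90}{26\pi}>1.$$
Integration gives $\mathcal Av\ge0$ for $v=\int_0^\infty|u|\,dt$. Since $\mathcal A^{-1}\le0$, this forces $v=0$, which contradicts $|e|\le\mathcal C|u|$.

### B. DT System Example

For any $\varrho\ge1$, consider
$$x_1^+=\varrho\sin x_1+w_1,\qquad x_2^+=x_1,\qquad y=x_2+w_2.$$
Hidden trajectories have $e_{0,1}=e_{1,2}=-\omega_{1,2}$, where the first index is time. Hence $\Psi_1(\delta,s)\le(\sqrt{\delta_1}+\varrho\sqrt{\delta_2})^2+\delta_2$. Lemma 3(a) with $\eta=0$ gives
$$\gamma_1\le\frac{\varrho+\sqrt{\varrho^2+4}}{2}.$$

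On the other hand, $e=(1,0)$ and $\omega=0$ give two hidden increments, with $e^+=(\pm\varrho,1)$. In any comparison bound, $v=|\Theta e|$ is nonzero and
$$\varrho v\le\tfrac12\big(|\Theta(\varrho,1)|+|\Theta(-\varrho,1)|\big)\le\mathcal Av.$$
So $\mathcal A$ cannot be Schur. The smoother succeeds because it re-evaluates the nonlinearity after the next measurement has revealed its argument.

## VI. Conclusion and Future Work

A convex synthesis of ISS interval observers was presented for bounded-Jacobian CT and DT systems. As the chains lengthen, with suitable $\tau$ and $\alpha$ in CT, it matches or improves on every comparison bound, and it applies to plants that have none. In DT it approaches the best guarantee that is uniform in the block size, over all causal framers. The cost is a larger observer and an online fixed-point computation. A converse in CT and the smallest possible constant $\kappa$ remain open.

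## References

[1] M. Khajenejad and S. Z. Yong, "$\mathcal H_\infty$-optimal interval observer synthesis for uncertain nonlinear dynamical systems via mixed-monotone decompositions," *IEEE Control Syst. Lett.*, vol. 6, 2022; arXiv:2203.07430.

[2] A. M. Tahir and B. Açıkmeşe, "Synthesis of interval observers for bounded Jacobian nonlinear discrete-time systems," *IEEE Control Syst. Lett.*, vol. 6, pp. 764–769, 2021.

[3] T. Pati, M. Khajenejad, S. P. Daddala, and S. Z. Yong, "$L_1$-robust interval observer design for uncertain nonlinear dynamical systems," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[4] M. Khajenejad, T. Pati, and S. Z. Yong, "Optimal interval observers for bounded Jacobian nonlinear dynamical systems," arXiv:2410.09279, 2024.

[5] T. Pati, M. Khajenejad, and S. Z. Yong, "Computationally efficient $L_1$ and $\mathcal H_\infty$ optimal interval observer design," *European Control Conference*, 2025.

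[6] F. Zhu, T. Pati, and S. Z. Yong, "Time-invariant polytopic and interval observers for uncertain linear systems via non-square transformation," arXiv:2512.03160, 2025.

[7] C. Briat and M. Khammash, "Interval peak-to-peak observers for continuous- and discrete-time systems with persistent inputs and delays," *Automatica*, vol. 74, 2016.

[8] C. Xu, Z. Wang, N. Meslem, T. Raïssi, and Y. Chitour, "Interval estimation for bounded Jacobian nonlinear systems by zonotope analysis," arXiv:2509.16000, 2025.

[9] D. P. Bertsekas and I. B. Rhodes, "Recursive state estimation for a set-membership description of uncertainty," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[10] L. El Ghaoui and G. Calafiore, "Robust filtering for discrete-time systems with bounded noise and parametric uncertainty," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[11] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, 2023.

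[12] M. Arcak and P. Kokotović, "Nonlinear observers: a circle criterion design and robustness analysis," *Automatica*, vol. 37, 2001.

[13] M. Revay, R. Wang, and I. R. Manchester, "Recurrent equilibrium networks: flexible dynamic models with guaranteed stability and robustness," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[14] J. C. Geromel and P. Colaneri, "Stability and stabilization of continuous-time switched linear systems," *SIAM J. Control Optim.*, vol. 45, 2006.

[15] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[17] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

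[18] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, vol. 35, 2006.

[19] Z. Wang, G. Prakriya, and S. Jha, "A quantitative geometric approach to neural-network smoothness," arXiv:2203.01212, 2022.

[20] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.
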